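# IDEAL POINTS AND THE SIMULTANEOUS TRANSFORMATION OF SUPPORTED SOLUTIONS INTO MINIMUMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balbás, Jiménez Guerra and Núñez gave sufficient conditions for the value of a supported solution of a multiobjective program to be a limit of ideal points. We prove that, in every ordered locally convex space, this happens exactly when the closed convex upper image of the program contains no line. In weakly compactly generated Banach spaces, which include the separable and the reflexive ones, the same condition gives much more: a single, uniformly small perturbation of the objective makes all the supported solutions strongly proper optimums at once. This fails in $\mathscr C([0,\omega_1])$. If the Banach space is separable and infinite dimensional, the perturbation can be taken to depend continuously on the value of the objective. That is impossible in general in each finite dimension greater than one.

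**Key Words**

Ordered Banach Space; Multiobjective Programming; Ideal Point; Strongly Proper Optimum; Vertex; Perturbation.

## INTRODUCTION.

We study the program

$$\left.\begin{array}{c}\text{Min } f(x)\\ x\in D\end{array}\right\},\tag{1}$$

whose objective takes values in a locally convex space $Y$ ordered by a cone $Y_+$. Following Balbás, Jiménez Guerra and Núñez [3], a point is called ideal if some positive topological isomorphism turns it into a lower bound of the feasible values. A solution whose value is ideal is a strongly proper optimum. Such a solution becomes a true minimum, which is the situation required in [3] for duality and sensitivity analysis.

Strongly proper optimums are scarce, so the principal results of [3] concern approximation. Its theorems 11 and 13 show that the value of a supported solution is a limit of ideal points in two cases. In the first, $Y$ is a Banach space and $f(D)$ is bounded. In the second, $Y$ is reflexive, the program is convex, and the value is a denting point exposed by a strictly positive functional. The subject was continued in [2] and [5]. The ideal points obtained in [3] are not feasible. In terms of solutions, those theorems say that one prescribed solution becomes strongly proper after a small perturbation of $f$ which depends on that solution. Our purpose is to find the exact hypothesis and to make the perturbation independent of the solution.

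The first section shows (theorem 3) that the exact hypothesis is the absence of lines in $C=\overline{\mathrm{co}}\,(f(D)+Y_+)$. This step is elementary. We have not had access to the full texts of [2] and [5], and parts of it may be known. Being necessary, however, the condition follows from any sufficient one for the notion of ideal point used here.

The main results are theorems 10 and 16, and both concern programs for which $C$ contains no line. Theorem 10 proves that, in a weakly compactly generated Banach space, one uniformly small perturbation makes every solution with value in the boundary of $C$ strongly proper. It also gives a nearby convex program in which the *feasible* ideal points are dense in the efficient line. Theorem 16 proves that, if the Banach space is separable and infinite dimensional, the perturbed objective can be taken as $H\circ f$ with $H$ continuous. No convexity, boundedness or compactness is required of (1). The perturbed objective is not claimed to be convex. Propositions 12 and 17 show that the result does not extend to all Banach spaces, that continuity fails in finite dimension, and that in reflexive spaces $H$ cannot in general be Lipschitz.

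Geometrically, we construct convex sets with many vertices. The closest work we know is that of Jiménez Sevilla and Moreno [10]. In spaces with the Mazur or the weak* Mazur intersection property, they approximate bounded convex bodies by closed convex hulls of strongly vertex points. See also [8] for unit spheres with a dense set of strongly exposed points. Our sets are unbounded and must remain stable under addition of $Y_+$, and in theorem 16 the vertices must be chosen continuously. Theorems of Arrow–Barankin–Blackwell type (see [6]) address a different question: they keep $f$ fixed and ask for one strictly positive supporting functional, whereas an ideal point needs enough supporting functionals to separate the points of $Y$.

## PRELIMINARIES AND NOTATIONS.

Throughout, $Y$ is a real Hausdorff locally convex space with dual $Y'$, the cone $Y_+\ne\{0\}$ is pointed, closed and convex, $D$ is a nonempty set and $f:D\to Y$ is arbitrary. The dual cone is $Y'_+$. A functional is *strictly positive* if it is positive at each point of $Y_+\setminus\{0\}$. A subset of $Y'$ is *total* if it separates the points of $Y$. By the bipolar theorem, the dual of a pointed closed convex cone is total.

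For a nonempty closed convex set $A$ and $y\in Y$ put

$$b(A)=\{\phi\in Y':\sup\phi(A)<\infty\},\qquad N(A,y)=\{\phi\in Y':\sup\phi(A)\le\phi(y)\}.$$

A *vertex* of $A$ is a point $y\in A$ such that $N(A,y)$ is total.

The *closed convex upper image* of (1) is $C=C_f=\overline{\mathrm{co}}\,(f(D)+Y_+)$. A functional $\phi$ belongs to $b(C)$ if and only if $\phi\le0$ on $Y_+$ and $\phi f$ is bounded above. In that case $\sup\phi(C)=\sup\phi f(D)$. In particular, $b(C_g)=b(C_f)$ whenever $g-f$ is bounded.

A point $x\in D$ is an *optimum* if $f(x)$ is minimal in $f(D)$, and the values of the optimums form the *efficient line*. We call $x$ *supported* if it minimizes $y'f$ for some $y'\in Y'_+\setminus\{0\}$. We call it a *boundary solution* if $f(x)\in\partial C$.

Every supported solution is a boundary solution. So is every optimum, provided that $f(D)+Y_+$ is convex and either is closed or has an interior point. Indeed, this set then has the same interior as $C$, and an interior point of $f(D)+Y_+$ is not a minimal value.

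When $Y$ is a Banach space, $B$ is its closed unit ball and $d$ denotes distance. The space is *weakly compactly generated* (WCG) if it is the closed span of a weakly compact set. Separable spaces and reflexive spaces are WCG. All partitions of unity are continuous and locally finite.

## 1. THE SET OF THE IDEAL POINTS.

**Definition 1.** A point $y\in Y$ is an *ideal point* of (1) if there are a Hausdorff locally convex space $W$, ordered by a pointed closed convex cone $W_+$, and a topological isomorphism $T$ of $Y$ onto $W$, such that $T(Y_+)\subset W_+$ and $T(y)\le Tf(x)$ for all $x\in D$. If $f(x)$ is ideal, $x$ is a *strongly proper optimum*.

By lemma 7 of [3], this is definition 8 of that paper, apart from the following standing assumption, which is dropped in its remark 12:

**(P)** some strictly positive $y'\in Y'$ satisfies $y'(y)\le y'f(x)$ for all $x\in D$.

Remarks 4 and 13 show how (P) can be retained.

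**Lemma 2.** *The following assertions hold.*

*2.1. A point $y$ is ideal if and only if $N(C,y)$ is total.*

*2.2. The set $C$ contains no line if and only if $b(C)$ is total.*

**Proof.** If $y$ is ideal, the pointed closed convex cone $T^{-1}(W_+)$ contains $Y_+$ and $f(D)-y$, hence also $C-y$. The functionals which are nonpositive on this cone form a total subset of $N(C,y)$. Conversely, if $N(C,y)$ is total, take $W=Y$, the identity as $T$, and
$$W_+=\{u:\phi(u)\le0\text{ for all }\phi\in N(C,y)\}.$$
(For Banach spaces this implication is theorem 9 of [3].)

If $C$ contains a line, all members of $b(C)$ vanish on its direction. If they all vanish at some $u\neq0$, then every closed half-space containing $C$ contains $C+\mathbb Ru$, so $C+\mathbb Ru=C$. ∎

**Theorem 3.** *If $C$ contains a line, (1) has no ideal points. Otherwise its ideal points are exactly the points of $Y\setminus C$ and the vertices of $C$, and the closure of the set of ideal points is $Y\setminus\operatorname{int}C$. Thus $f(x)$ is adherent to the set of ideal points if and only if $x$ is a boundary solution and $C$ contains no line.*

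**Proof.** The first assertion follows from lemma 2, since $N(C,y)\subset b(C)$.

Suppose that $b(C)$ is total and $y\notin C$. Choose $\phi_0$ with $\sup\phi_0(C)<\phi_0(y)$. For each $\phi\in b(C)$ we have $\phi_0+t\phi\in N(C,y)$ for all small $t\ge0$. So the span of $N(C,y)$ contains $b(C)$, and $y$ is ideal.

By 2.1, the ideal points which belong to $C$ are its vertices. These are not interior points, and the closure of $Y\setminus C$ is $Y\setminus\operatorname{int}C$. ∎

**Remark 4.** The idea of perturbing a strictly separating functional comes from the proof of theorem 11 of [3]. Both density theorems of [3] concern supported solutions, and both are special cases of theorem 3. If $f(D)$ is bounded, then $b(C)=-Y'_+$ is total. Under hypotheses 13.2 and 13.6 of [3], the value $f(x_0)$ is an exposed point of $C$, so $C$ contains no line. Reflexivity and the denting point hypothesis are therefore superfluous.

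Condition (P) can only hold if some strictly positive $y'$ is bounded below on $f(D)$, as it is in both of those theorems. In that case every $y\notin C$ satisfies (P), with the functional $ty'-\phi_0$ for small $t>0$.

## 2. SIMULTANEOUS TRANSFORMATION OF THE BOUNDARY SOLUTIONS.

From here on $Y$ is a Banach space.

**Definition 5.** An *$\varepsilon$-correction* of $f$ is a function $g:D\to Y$ such that $\|g(x)-f(x)\|\le\varepsilon$ for all $x\in D$, and every boundary solution of (1) is a strongly proper optimum of the program Min $g(x)$, $x\in D$.

Moving each value to a nearby ideal point does not in general give a correction, since each move changes the upper image seen from the other values. We shall move all the values to vertices of one convex set.

Whenever $C$ contains no line, we translate $f$ so that $0\in C$, and put

$$\Phi=\{\phi\in Y':\|\phi\|\le1,\ \sup\phi(C)\le1\}.$$

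This set is closed, convex and total, it contains $0$, and its members are nonpositive on $Y_+$.

**Definition 6.** Let $(\Psi_m)_{m\ge1}$ be a sequence of nonempty subsets of $\Phi$. Write

$$p_m(z)=\sup_{\psi\in\Psi_m}\psi(z),\qquad \Psi_m[z]=\{\psi\in\Psi_m:\psi(z)=p_m(z)\}.$$

A point $z\ne0$ is a *ridge point* of the sequence if the only vectors annihilated by all the differences $\psi-\psi'$, with $\psi,\psi'\in\Psi_m[z]$ and $m\geq1$, are the multiples of $z$.

Positive multiples of ridge points are ridge points. Adding a term to the sequence destroys no ridge point.

**Lemma 7.** *Suppose that $C$ contains no line. Given $(\Psi_m)$ and $r>0$, there is a closed convex set $\hat C$ such that:*

*7.1. $C\subset\operatorname{int}\hat C$, $\hat C+Y_+=\hat C$, and $d(y,C)\le r$ for all $y\in\hat C$.*

*7.2. Every ridge point lying in $\partial\hat C$ is a vertex of $\hat C$.*

*7.3. If $g:D\to\hat C$ and $g(x)$ is a vertex of $\hat C$, then $x$ is a strongly proper optimum for $g$.*

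**Proof.** Each $p_m$ is sublinear and $1$-Lipschitz. Hence

$$h(y)=d(y,C)+\frac r3\sum_{m\ge1}2^{-m}\exp p_m(y)$$

is convex and continuous. It satisfies $h(y+k)\le h(y)$ for $k\in Y_+$. Since $p_m\le1$ on $C$, we have $h<r$ on $C$. So $\hat C=\{h\le r\}$ satisfies 7.1.

Let $v\in\partial\hat C$ be a ridge point; then $h(v)=r$. Take any subgradient $\alpha$ of $d(\cdot,C)$ at $v$, and any subgradients $\beta_m$ of $p_m$ at $v$. All of them have norm at most $1$. From $\exp s\ge(1+s-t)\exp t$ it follows that

$$\chi=\alpha+\frac r3\sum_{m\ge1}2^{-m}\exp(p_m(v))\,\beta_m$$

is a subgradient of $h$ at $v$. Therefore $\chi\in N(\hat C,v)$ and $\chi(v)\ge h(v)-h(0)>0$.

Suppose that $N(\hat C,v)$ annihilates $u$. Any member of $\Psi_m[v]$ may be used as $\beta_m$. Changing one $\beta_m$ at a time gives $(\psi-\psi')(u)=0$ for all $\psi,\psi'\in\Psi_m[v]$ and all $m$. So $u$ is a multiple of $v$, and $\chi(v)>0$ forces $u=0$. This proves 7.2.

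In 7.3 we have $C_g\subset\hat C$, so $N(C_g,g(x))\supset N(\hat C,g(x))$, and 2.1 applies. ∎

To produce ridge points in nonseparable spaces we use the $\Delta$-system lemma (see [9]). It states that a family of finite sets indexed by a regular uncountable cardinal has a subfamily of the same size in which any two members with different indices have the same intersection, called the root. The following consequence is the usual double $\Delta$-system argument.

**Lemma 8.** *Let $A$ be a set whose cardinality $\lambda$ has uncountable cofinality, and let $S_\gamma$ $(\gamma\in A)$ be finite sets with $\gamma\in S_\gamma$. There are a finite set $R$ and subsets $A_1,A_2,\dots$ of $A$, each of cardinality $\lambda$, such that:*

*8.1. $\gamma\notin S_{\gamma'}$ for distinct $\gamma,\gamma'\in A_m$.*

*8.2. The sets $U_m=\bigcup_{\gamma\in A_m}S_\gamma\setminus R$ are pairwise disjoint.*

**Proof.** If $\lambda$ is regular, take a $\Delta$-system of size $\lambda$ with root $R$. Discard the indices lying in $R$, and split the others into countably many sets of size $\lambda$.

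Suppose that $\lambda$ is singular, with cofinality $\nu$. Choose regular cardinals $\lambda_\xi<\lambda$ $(\xi<\nu)$ with supremum $\lambda$ and $\lambda_\xi>\nu+\sum_{\zeta<\xi}\lambda_\zeta$. Choose $E_\xi\subset A$ of size $\lambda_\xi$ indexing a $\Delta$-system with root $R_\xi$. For $\gamma\in E_\xi$, call $S_\gamma\setminus R_\xi$ its petal. The set

$$V_\xi=\bigcup_{\zeta<\nu}R_\zeta\ \cup\ \bigcup_{\zeta<\xi}\ \bigcup_{\beta\in E_\zeta}S_\beta$$

has size less than $\lambda_\xi$. Delete from $E_\xi$ the indices which lie in $R_\xi$ or whose petals meet $V_\xi$. The petals of $E_\xi$ are disjoint, so $\lambda_\xi$ indices remain.

Now all remaining petals are pairwise disjoint and miss all the roots, and each index belongs to its own petal. Choose $X\subset\nu$ of size $\nu$ such that $(R_\xi)_{\xi\in X}$ is a $\Delta$-system, with root $R$. Split $X$ into sets $X_1,X_2,\dots$ of size $\nu$. Each $X_m$ is cofinal in $\nu$, and the sets $A_m=\bigcup_{\xi\in X_m}E_\xi$ have the required properties. ∎

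In the next proof each member of a dense set is labelled by adding a small vector of its own. This device is familiar from the construction of fundamental biorthogonal systems (compare [7]). The difficulty here is that only functionals of $\Phi$ are available to distinguish the labels.

**Lemma 9.** *If $Y$ is WCG and $C$ contains no line, there is a sequence $(\Psi_m)$ whose ridge points are dense in $Y$.*

**Proof.** *Step 1.* Let $z\ne0$. Since $\Phi$ is total and contains $0$, the interval $\{\phi(z):\phi\in\Phi\}$ has an interior point $c$. Put $\Phi_z=\{\phi\in\Phi:\phi(z)=c\}$. We claim that $\phi\mapsto\phi(u)$ is not constant on $\Phi_z$ when $u\notin\mathbb Rz$.

The plane convex set $\{(\phi(z),\phi(u)):\phi\in\Phi\}$ contains the origin. By totality it lies in no line through the origin. So its interior is nonempty, and hence dense in it. The first projection of this interior is then an interval containing $c$, and the claim follows.

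*Step 2.* Call a bounded set $X\subset Y$ *marked* if there are $\theta>0$ and $\omega_z\in\Phi$ $(z\in X)$ with

$$\omega_z(z)\ge\omega_{z'}(z)+\theta\qquad(z,z'\in X,\ z\ne z').$$

Let $X$ be nonempty and marked, with $0\notin X$. Choose $t\in(0,1)$ with $(1-t)\theta\ge2t\sup_{z\in X}\|z\|$, and put

$$\Psi=\bigcup_{z\in X}\big((1-t)\omega_z+t\Phi_z\big)\subset\Phi .$$

By the choice of $t$, we have $\Psi[z]\supset(1-t)\omega_z+t\Phi_z$ for each $z\in X$. By step 1, every point of $X$ is a ridge point of any sequence having $\Psi$ as a term.

It is therefore enough to find countably many marked sets with dense union; the origin can be removed from them afterwards. If $Y$ is separable, singletons will do.

*Step 3.* Suppose that $Y$ is not separable. By the theorem of Amir and Lindenstrauss [1], there is a family $(e_\gamma)_{\gamma\in\Gamma}$ in $B\setminus\{0\}$, with dense span, such that $\{\gamma:|\phi(e_\gamma)|>\eta\}$ is finite for all $\phi\in Y'$ and $\eta>0$. The set $\Gamma$ is uncountable. After changing the signs of some $e_\gamma$, we can choose $\phi_\gamma\in\Phi$ with $\phi_\gamma(e_\gamma)>0$.

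For a finitely supported $q:\Gamma\to\mathbb Q$ put $y_q=\sum q(\beta)e_\beta$. There are $|\Gamma|$ such functions $q$. They can be covered by countably many sets $Q$, each of which satisfies

$$|Q|\le\lambda\qquad\text{and}\qquad\sum_\beta|q(\beta)|\le M\quad(q\in Q)$$

for some integer $M\geq 1$ and some cardinal $\lambda\le|\Gamma|$ of uncountable cofinality. Indeed, either $|\Gamma|$ has uncountable cofinality, or it is the supremum of a sequence of uncountable successor cardinals.

Fix such a $Q$ and a rational $s>0$. It remains to find countably many marked sets whose union has a point within $s$ of each $y_q$, $q\in Q$.

Since $\lambda$ has uncountable cofinality, there are $\delta>0$ and $A\subset\Gamma$ of size $\lambda$ with $\phi_\gamma(e_\gamma)\ge\delta$ for $\gamma\in A$. Take $0<\eta\le\delta/2$ with $2M\eta\le s\delta/4$. Apply lemma 8 to the sets $S_\gamma=\{\beta:|\phi_\gamma(e_\beta)|>\eta\}$, obtaining $R$, $A_m$ and $U_m$.

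Since $R$ is finite, each $A_m$ has a subset $A'_m$ of size $\lambda$ such that

$$|\phi_\gamma(e_\beta)-\phi_{\gamma'}(e_\beta)|\le2\eta\qquad(\gamma,\gamma'\in A'_m)\tag{9.1}$$

for all $\beta\in R$. By the definition of $S_\gamma$, inequality (9.1) then holds for all $\beta\notin U_m$.

Let $Q_m$ consist of the $q\in Q$ whose support misses $U_m$. By 8.2, $Q=\bigcup_mQ_m$. For fixed $m$, choose an injection $q\mapsto\gamma(q)$ of $Q_m$ into $A'_m$, and put $z_q=y_q+se_{\gamma(q)}$. For distinct $q,q'\in Q_m$, it follows from 8.1 and (9.1) that

$$(\phi_{\gamma(q)}-\phi_{\gamma(q')})(z_q)\ge s(\delta-\eta)-2M\eta\ge s\delta/4 .$$

Exchanging $q$ and $q'$ shows that $z_q\ne z_{q'}$. Thus the bounded set $\{z_q:q\in Q_m\}$ is marked, and $\|z_q-y_q\|\le s$. ∎

**Theorem 10.** *Let $Y$ be a WCG Banach space, and suppose that (1) has a boundary solution. The following assertions are equivalent.*

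*10.1. $C$ contains no line.*

*10.2. For every $\varepsilon>0$ there is a closed convex set $\hat C=\hat C+Y_+$, with $C\subset\hat C\subset C+\varepsilon B$, whose vertices are dense in $\partial\hat C$.*

*10.3. For every $\varepsilon>0$, the objective $f$ has an $\varepsilon$-correction.*

*For a set $\hat C$ as in 10.2, the strongly proper optimums of the convex program* Min $y$, $y\in\hat C$, *are dense in its efficient line.*

**Proof.** Assume 10.1. Put $r=\varepsilon/5$, and apply lemma 7 to the sequence given by lemma 9. The Minkowski functional $\mu$ of $\hat C$ is continuous, and $\partial\hat C=\{\mu=1\}$. Given $a\in\partial\hat C$, take ridge points $z_n\to a$. For large $n$ the points $z_n/\mu(z_n)$ are vertices by 7.2, and they converge to $a$. This proves 10.2.

Let $y\in\partial C$. By separating from $C$ a nearby exterior point, we find $\phi$ of norm one with $\sup\phi(C)\le\phi(y)+r$. Take $w\in B$ with $\phi(w)>1/2$. Then $d(y+4rw,C)>r$, so the segment from $y$ to $y+4rw$ meets $\partial\hat C$. Hence some vertex $v(y)$ of $\hat C$ satisfies $\|v(y)-y\|\le5r$.

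Put $g(x)=v(f(x))$ for the boundary solutions, and $g(x)=f(x)$ for the other $x\in D$. By 7.3, $g$ is an $\varepsilon$-correction. This proves 10.3.

Assume 10.2. There is a boundary solution, so $C$, and with it $\hat C$, lies in a half-space. Thus $\hat C$ has nonempty boundary, and therefore a vertex $v$. Since $N(\hat C,v)\subset b(C)$, assertion 10.1 follows from 2.2.

Assume 10.3. Then the program with objective $g$ has an ideal point. So $b(C)=b(C_g)$ is total, and 10.1 follows.

Finally, the minimal points of $\hat C$ lie in $\partial\hat C$, and its vertices are strongly proper optimums by 2.1. ∎

Under the usual domination property, the set of optimums can be left unchanged.

**Corollary 11.** *Let $Y$ be WCG and let $C$ contain no line. Suppose that every optimum of (1) is a boundary solution, and that for each $x\in D$ there is an optimum $x'$ with $f(x')\le f(x)$. Then for every $\varepsilon>0$ there is $g:D\to Y$, with $\sup_D\|g-f\|\le\varepsilon$, which has exactly the same optimums as $f$, and all of them are strongly proper for $g$.*

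**Proof.** On the optimums of $f$ define $g$ as in the preceding proof. For any other $x$, choose $x'$ as in the statement and put $g(x)=g(x')+f(x)-f(x')$. Then $\|g(x)-f(x)\|\le\varepsilon$ and $g(x)\in\hat C$. Moreover $x$ is not an optimum for $g$, since $f(x)-f(x')\in Y_+\setminus\{0\}$. Now apply 7.3. ∎

Unlike theorem 3, theorem 10 needs a hypothesis on the space.

**Proposition 12.** *In $Y=\mathscr C([0,\omega_1])$, with a suitable cone, there is a convex program such that $C$ contains no line, every feasible point minimizes the same strictly positive functional, and $f$ has no $\frac14$-correction.*

**Proof.** Let $K$ be the cone of nonnegative functions; inequalities in this proof are pointwise. Take $Y_+=\mathbb R_+1_{\{0\}}$, $D=\{y\in K:y(0)=0\}$, and the inclusion as $f$. Then $C=K$. Evaluation at $0$ is strictly positive and vanishes on $D$.

Suppose that $g$ is a $\frac14$-correction. Since $b(C_g)=b(K)$, we have $C_g+K=C_g$. For each countable limit ordinal $\alpha>0$ put

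$$v_\alpha=g(1_{(\alpha,\omega_1]}),\qquad u_\alpha=\tfrac121_{\{\alpha+1\}}.$$

Then $v_\alpha\le\frac14$ on $[0,\alpha]$, and $\frac34\le v_\alpha\le\frac54$ on $(\alpha,\omega_1]$. The point $v_\alpha$ is a vertex of $C_g$ and $v_\alpha+u_\alpha\in C_g$, so $v_\alpha-u_\alpha\notin C_g$.

A countable union of nonstationary subsets of $\omega_1$ is nonstationary. Hence there are $\eta>0$ and a stationary set $S$ with

$$d(v_\alpha-u_\alpha,C_g)>3\eta\qquad(\alpha\in S).\tag{12.1}$$

For $\alpha\in S$ choose $\beta(\alpha)<\alpha$ such that $|v_\alpha-v_\alpha(\alpha)|\le\eta$ on $(\beta(\alpha),\alpha]$. By Fodor's lemma [9], this regressive function has a constant value $\beta$ on an uncountable set. Since $\mathscr C([0,\beta])\times\mathbb R^2$ is separable, there is a smaller uncountable set $S'$ on which each of $v_\alpha|_{[0,\beta]}$, $v_\alpha(\alpha)$ and $v_\alpha(\omega_1)$ varies by at most $\eta$.

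Fix an integer $n\ge1/(2\eta)$. Every member of $Y$ is constant from some countable ordinal on. So we can choose $\alpha_0<\dots<\alpha_n$ in $S'$ with $v_{\alpha_i}$ constant on $[\alpha_{i+1},\omega_1]$ for $i<n$. Put $\bar v=\frac1n\sum_{i=1}^nv_{\alpha_i}\in C_g$.

On $[0,\alpha_0]$ we have $\bar v\le v_{\alpha_0}+3\eta$, by the choice of $\beta$ and $S'$. On $(\alpha_0,\alpha_1]$ we have $\bar v\le\frac14\le v_{\alpha_0}-\frac12$. For $t>\alpha_1$, let $j$ be the largest index with $\alpha_j<t$. Then $v_{\alpha_0}(t)=v_{\alpha_0}(\omega_1)\geq\frac34$, and

$$v_{\alpha_i}(t)-v_{\alpha_0}(t)\le\begin{cases}\eta&\text{if }i<j,\\ 1/2&\text{if }i=j,\\ 0&\text{if }i>j.\end{cases}$$

So $\bar v(t)\le v_{\alpha_0}(t)+2\eta$.

Altogether $\bar v\le v_{\alpha_0}-u_{\alpha_0}+3\eta$. The right side therefore belongs to $C_g+K=C_g$, which contradicts (12.1). ∎

**Remark 13.** The class of boundary solutions cannot be enlarged in 10.3. Suppose that $f(x)+\rho B\subset C$, that $\sup\|g-f\|\le\varepsilon$, and that $x$ is strongly proper for $g$. A functional $\phi\in N(C_g,g(x))$ of norm one gives
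$$\phi f(x)+\rho\le\sup\phi(C)\le\phi g(x)+\varepsilon\le\phi f(x)+2\varepsilon .$$
Hence $\varepsilon\geq\rho/2$.

Suppose now that a strictly positive $y'$ is bounded below on $f(D)$. For small $t>0$ we may add $\{-ty'\}$ to the sequence $(\Psi_m)$. In lemma 7 we then have $\chi(k)\le h(v+k)-h(v)<0$ for $k\in Y_+\setminus\{0\}$, so $-\chi$ is strictly positive. Thus the ideal points constructed in theorem 10, corollary 11 and theorem 16 can be required to satisfy (P) for the perturbed program.

## 3. CONTINUOUS CORRECTIONS.

The correction built in theorem 10 may be discontinuous. To obtain a continuous one we need continuous families of ridge points. The first lemma iterates the classical operation of pushing a map into the skeleton of a cubical grid.

**Lemma 14.** *Let $Y$ be separable, let $(\phi_n)$ be an infinite linearly independent sequence in $Y'$, and let $0<\delta\le1$. There is a continuous $G:Y\to Y$ such that, for every $y\in Y$,*

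$$\|G(y)-y\|\le\frac{\delta}{1+\|y\|}$$

*and $\phi_nG(y)$ is rational for infinitely many $n$.*

**Proof.** We first show that a continuous map $u$ from a compact set $K\subset\mathbb R^m$ into $\mathbb R^{m+1}$ can be uniformly approximated by continuous maps each of whose values has a rational coordinate.

Approximate $u$ by a polynomial map $p$. The set $p(K)$ is Lebesgue null in $\mathbb R^{m+1}$. For a positive integer $k$, let $\Lambda$ be the countable set of centres of the cubes of the grid $k^{-1}\mathbb Z^{m+1}$. Since $\Lambda-p(K)$ is null, there are arbitrarily small vectors $a$ such that $p(K)+a$ misses $\Lambda$. Compose $p+a$ with the radial retraction of each punctured cube onto its boundary. This retraction is continuous on $\mathbb R^{m+1}\setminus\Lambda$, changes each coordinate by at most $1/k$, and produces a coordinate in $k^{-1}\mathbb Z$. The assertion follows.

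Choose subspaces $F_1\subset F_2\subset\cdots$ of $Y$, with $\dim F_m=m$ and dense union $F$. Put $K_m=F_m\cap mB$. Split $\mathbb N$ into consecutive blocks $I_m$ of $m+1$ integers. By linear independence, for $n\in I_m$ there is $x_n\in Y$ with $\phi_n(x_n)=1$ and $\phi_k(x_n)=0$ for all other $k\le\max I_m$.

Let $L_0$ be the identity of $Y$, and suppose that a continuous $L_{m-1}:Y\to Y$ has been defined. Approximate $u=(\phi_nL_{m-1})_{n\in I_m}$ on $K_m$ by a map $v$ as in the first paragraph. By Tietze's theorem, extend each function $(1+\|z\|)(v_n(z)-u_n(z))$ to a continuous function $a_n$ on $Y$ with the same supremum norm. Put

$$L_m(z)=L_{m-1}(z)+\frac1{1+\|z\|}\sum_{n\in I_m}a_n(z)x_n .$$

If $v$ is close enough to $u$, then $(1+\|z\|)\|L_m(z)-L_{m-1}(z)\|\le2^{-m}\delta/4$ on $Y$. Hence $L_m$ converges uniformly to a continuous map $L$ with $(1+\|z\|)\|L(z)-z\|\le\delta/4$.

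For $n\in I_m$ the later steps do not alter $\phi_nL_m$, so $\phi_nL=v_n$ on $K_m$. Each $z\in F$ belongs to $K_m$ for all large $m$. Therefore $\phi_nL(z)$ is rational for infinitely many $n$.

Finally, the open sets $\{y:2(1+\|y\|)\|z-y\|<\delta\}$, $z\in F$, cover $Y$. If $(\pi_z)$ is a subordinate partition of unity, then $J(y)=\sum\pi_z(y)z$ is a continuous map into $F$ with $2(1+\|y\|)\|J(y)-y\|\le\delta$. In particular $1+\|J(y)\|\ge(1+\|y\|)/2$. So $G=L\circ J$ has the required properties. ∎

The second lemma chooses continuously a direction in which to leave $C$, even when $C$ has no interior.

**Lemma 15.** *Let $Y$ be separable and $r>0$. There is a continuous $w:\partial C\to B$ such that $d(y+4rw(y),C)>r$ for all $y\in\partial C$.*

**Proof.** For $\phi\in b(C)$ put $s(\phi,y)=\sup\phi(C)-\phi(y)$. This is sublinear in $\phi$. As a function of $y$ it is affine, $\|\phi\|$-Lipschitz and nonnegative on $C$. We first find a norm continuous map $y\mapsto\phi_y\ne0$ on $\partial C$ with

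$$s(\phi_y,y)\le r\|\phi_y\|.\tag{15.1}$$

Suppose that $C$ has an interior point $c$. For $a\in\partial C$ take $\psi_a\in N(C,a)$ of norm one. Then $\psi_a(a-c)>0$, so the sets

$$\{y\in\partial C:\|y-a\|\,\|y-c\|<r\psi_a(y-c)\}\qquad(a\in\partial C)$$

form an open cover of $\partial C$. With a subordinate partition of unity put $\phi_y=\sum\pi_a(y)\psi_a$. Then $\phi_y(y-c)>0$ and

$$s(\phi_y,y)\le\sum_a\pi_a(y)\|y-a\|\le r\,\frac{\phi_y(y-c)}{\|y-c\|}\le r\|\phi_y\|.$$

Suppose instead that $C=\partial C$. Let $(c_k)$ be dense in $C$, and let $\bar c_n$ be the mean of $c_1,\dots,c_n$. By separating from $C$ an exterior point close to $\bar c_n$, we get $\psi_n$ of norm one with $s(\psi_n,\bar c_n)\le n^{-2}$. Then $s(\psi_n,c_k)\le1/n$ for $k\le n$. Hence $s(\psi_n,y)\to0$ for every $y\in C$.

Among any three unit vectors there are two whose sum has norm at least $2/3$, because $2\psi=(\psi+\psi')+(\psi+\psi'')-(\psi'+\psi'')$. By Ramsey's theorem we may pass to a subsequence in which this holds for every pair. Extend it affinely on each interval $[n,n+1]$ to a path $(\psi_t)_{t\ge1}$. For $0\le\tau\le1$,

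$$1\geq\|\psi_{n+\tau}\|\ge\max\{|1-2\tau|,\ \tfrac13-|1-2\tau|\}\ge\tfrac16 .$$

For each $a\in C$ there is $t_a\geq1$ such that $s(\psi_t,y)\le r/6$ whenever $t\ge t_a$ and $\|y-a\|<r/12$. Take a partition of unity on $C$ subordinate to these balls, and put $t(y)=\sum\pi_a(y)t_a$. Then $t(y)\geq t_a$ for some $a$ with $\pi_a(y)>0$. So $\phi_y=\psi_{t(y)}$ satisfies (15.1).

In both cases the open sets $\{y:\phi_y(u)>\|\phi_y\|/2\}$, $u\in B$, cover $\partial C$. A partition of unity gives a continuous $w:\partial C\to B$ with $\phi_y(w(y))>\|\phi_y\|/2$. Then

$$\|\phi_y\|\,d(y+4rw(y),C)\ge4r\phi_y(w(y))-s(\phi_y,y)>r\|\phi_y\|. \qquad ∎$$

**Theorem 16.** *Let $Y$ be a separable infinite dimensional Banach space, and suppose that $C$ contains no line. For every $\varepsilon>0$ there is a continuous map $H:C\to Y$, with $\|H(y)-y\|\le\varepsilon$ for all $y\in C$, such that every boundary solution of (1) is a strongly proper optimum of the program*

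$$\left.\begin{array}{c}\text{Min } H(f(x))\\ x\in D\end{array}\right\}.$$

**Proof.** The open sets $\{\psi\ne0\}$, $\psi\in\Phi$, cover the Lindelöf space $Y\setminus\{0\}$. So $\Phi$ contains a total sequence $(\psi_k)_{k\geq1}$. Following Klee's construction of overcomplete sequences ([11]; see also [13]), put

$$\phi_n=\sum_{k\ge1}(n+1)^{-k}\psi_k\in\Phi\qquad(n\ge1).$$

If infinitely many $\phi_n$ vanish at $u$, the zeros of the power series $\sum_k\psi_k(u)t^k$ accumulate at $0$, and so $u=0$. Thus every subsequence of $(\phi_n)$ is total. Since $Y$ is infinite dimensional, so is the span of a total set. We may therefore pass to a linearly independent subsequence.

Let $(\Psi_m)$ enumerate the two-element subsets of the countable set of rational convex combinations of $0,\phi_1,\phi_2,\dots$ Every nonzero rational linear combination $\chi$ of the $\phi_n$ is a multiple of $\psi-\psi'$ for some $\Psi_m=\{\psi,\psi'\}$. If $\chi(z)=0$, then $\Psi_m[z]=\Psi_m$.

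We claim that $z\ne0$ is a ridge point whenever $I=\{n:\phi_n(z)\in\mathbb Q\}$ is infinite. Choose $j\in I$ with $\phi_j(z)\neq0$. The functionals

$$\chi_n=\phi_n-\frac{\phi_n(z)}{\phi_j(z)}\,\phi_j\qquad(n\in I)$$

are rational combinations which vanish at $z$. If $u$ is annihilated by the differences in definition 6, then $\chi_n(u)=0$ for $n\in I$. This means that all $\phi_n$, $n\in I$, vanish at $u-(\phi_j(u)/\phi_j(z))z$. By totality $u\in\mathbb Rz$, as claimed.

Put $r=\varepsilon/5$. Let $\hat C$ be given by lemma 7 and $w$ by lemma 15. Choose $0<\rho\le1$ with $\rho B\subset\hat C$, so that the Minkowski functional $\mu$ of $\hat C$ is $\rho^{-1}$-Lipschitz. Let $G$ be given by lemma 14 with $\delta=\rho\min\{1,r\}/2$.

For $y\in\partial C$ we have $\mu(y)<1<\mu(y+4rw(y))$. By convexity there is a unique $\tau(y)\in[0,1]$ such that

$$a(y)=y+4r\tau(y)w(y)$$

satisfies $\mu(a(y))=1$. The function $\tau$ has closed graph and takes values in a compact interval, so it is continuous.

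Write $a=a(y)$ and $z=G(a)$. Then $|\mu(z)-1|\le\|z-a\|/\rho\le1/2$. In particular $z\neq0$, so $z$ is a ridge point. By 7.2, the point $H_0(y)=z/\mu(z)$ is a vertex of $\hat C$. It depends continuously on $y$, and

$$\|H_0(y)-a\|\le2\big(\|z-a\|+|1-\mu(z)|\,\|a\|\big)\le\frac2\rho(1+\|a\|)\|z-a\|\le r .$$

Hence $\|H_0(y)-y\|\le5r=\varepsilon$ on $\partial C$.

It remains to extend $H_0$ to $C$. By Michael's theorem [12], if a lower semicontinuous map on a metric space has nonempty closed convex values in a Banach space, then every continuous selection defined on a closed subset extends to a continuous selection on the whole space. The map $y\mapsto\hat C\cap(y+\varepsilon\operatorname{int}B)$ is lower semicontinuous on $C$. So is its pointwise closure, which equals $\hat C\cap(y+\varepsilon B)$ because $y\in\hat C$.

Thus $H_0$ extends to a continuous $H:C\to\hat C$ with $\|H(y)-y\|\le\varepsilon$. The conclusion follows from 7.3 applied to $g=H\circ f$. ∎

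**Proposition 17.** *Let $\dim Y\ge2$. Take a unit vector $u$ in the kernel of some $y'\in Y'_+\setminus\{0\}$, and let $f(t)=tu$ on $D=[0,1]$. Then $C$ contains no line, and for $0<\varepsilon<1/2$:*

*17.1. If $Y$ is finite dimensional, $f$ has no continuous $\varepsilon$-correction.*

*17.2. If $Y$ is reflexive, $f$ has no Lipschitz $\varepsilon$-correction.*

**Proof.** The set $f(D)$ is bounded, so $C$ contains no line. Every $t\in D$ is supported. Hence all the values of an $\varepsilon$-correction $g$ are vertices of $C_g$, and $g(0)\ne g(1)$.

In finite dimension the cone $N(C_g,v)$ of a vertex $v$ has nonempty interior. The cones of distinct vertices $v,v'$ meet only inside the hyperplane $\{\phi:\phi(v-v')=0\}$. So, as is well known, there are only countably many vertices. A continuous $g$ would therefore be constant.

A Lipschitz curve in a reflexive space is differentiable almost everywhere and is the integral of its derivative (see [4, chapter 5]). At a point of differentiability $t\in(0,1)$, each $\phi\in N(C_g,g(t))$ satisfies $\phi(g'(t))=0$, because $\phi g$ is maximal at $t$. By totality $g'(t)=0$, and again $g$ would be constant. ∎

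**Remark 18.** Let $Y$ be a separable Banach space of dimension at least two, with any of the ordering cones considered here. By theorem 16 and proposition 17, $Y$ is infinite dimensional if and only if every continuous objective whose closed convex upper image contains no line has continuous $\varepsilon$-corrections for all $\varepsilon>0$.

In theorem 10, the implications from 10.1 also hold in an arbitrary Banach space if $b(C)$ has a countable total subset. This covers bounded objectives in $\ell_\infty$ with its usual order. To see it, take a linearly independent total sequence $(\phi_n)$ in $\Phi$, and vectors $x_n$ with $\phi_n(x_n)=1$ and $\phi_k(x_n)=0$ for $k<n$. Adding successively small multiples of the $x_n$ shows that the points at which all $\phi_n$ are rational are dense. The nonzero ones are ridge points, by the argument in the proof of theorem 16, and this replaces lemma 9.

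We do not know whether theorem 16 holds in all nonseparable WCG spaces.
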